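# Learning Topic Hierarchies without Labels: an Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Sandler's hierarchical mixture model, an adversary grows a tree of topics by random mean-preserving mutations. When the topics on one path are given, documents can be classified along that path no matter how many other topics exist. It was left open whether the hierarchy can be *found*, from unlabeled documents, with such a guarantee.

We prove that it can, provided the entropy of each mutation is below the logarithm of the branching at its edge. For a vocabulary of $n$ terms, given a rough estimate of the root topic, our polynomial time algorithm takes $\tilde O(n)$ unlabeled documents of polylogarithmic length. It recovers the top of the hierarchy exactly, against a fully adaptive adversary and for any number of topics. When disjoint subtrees evolve independently and no term is erased, it continues through balanced splits down to every topic whose subtree holds $\tilde O(n)$ documents.

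The entropy condition is sharp for every bounded mutation law on a regular tree. Above the threshold, such a corpus does not suffice for classification even with labels, and changing a vanishing fraction of its words hides the top of the tree.

**Categories and Subject Descriptors:** F.2.2: Nonnumerical Algorithms and Problems; G.3: Probability and Statistics

**General Terms:** Algorithms, theory

**Keywords:** Topic hierarchies, unsupervised learning, multiplicative cascades, phase transitions

## 1 Introduction

A large text collection may have far more topics than we could estimate. Most topics generate few documents or none, and two short documents usually have no informative word in common. We would still like to discover the broad subjects, and then their subdivisions, as far as the data permits.

Provable algorithms for flat mixtures do not offer this. Those based on linear programming [15], anchor words [4] or low order moments [2] need linearly independent topics, so the number of topics $k$ is at most the vocabulary size $n$. Methods that allow more topics [3, 9, 20] use longer documents or higher moments, and their requirements also grow with $k$.

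Hierarchical models [5] are the natural response. Sandler [22] proposed one in which each topic is a random mutation of its parent, with mutation laws chosen by an adaptive adversary. He proved that knowing one path of topics suffices to place any document relative to that path. For finding the topics from unlabeled data he gave an empirical algorithm, and his tree reconstruction rests on a conjecture.

The closest later result that we know is by Gray, Modell, Rubin-Delanchy and Whiteley [11]. Under a similar martingale assumption, they show that merging clusters by dot product recovers the tree. They need every pairwise affinity to be estimated accurately, either directly or after projecting to the full rank of the model. Neither is available with short documents and more topics than terms. Chakraborty, Lei and Nguyen [7] prove identifiability and posterior contraction for a fixed tree of topics, without a polynomial time algorithm. Results on hierarchical block models [10, 16] handle sparse data, but use independent edges. Here a single term links all the documents that contain it.

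**Remark:** In phylogenetics, reconstruction undergoes a phase transition [18, 8], which also has consequences for classification [19]. For finite-state models, robust reconstruction of the root is governed by a second moment, the Kesten–Stigum bound [13]. Our threshold is different. The frequency of a term along the tree is a multiplicative cascade. Kahane and Peyrière [14] showed that a cascade with factor $W$ on a $b$-ary tree is nondegenerate exactly when $\mathrm E[W\ln W]<\ln b$. We show that this condition, which is weaker than $\mathrm E[W^2]<b$, also governs learning.

**1.1 Our Contributions.** First, we give an unsupervised algorithm whose data requirement does not depend on the number of topics (Theorem 3.1). It finds the exact set of documents under each topic that it reports. It also places a new document from any topic, including a topic that generated nothing in the corpus.

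Second, the recovered topics yield linear estimates of relevance for documents that mix several topics (Corollary 3.10). The top split also tolerates corrupted words (Corollary 3.9).

Third, we prove that the entropy threshold is exact, both for classification and for robust recovery of the tree (Theorem 4.1). On a balanced binary tree the threshold is one bit per mutation.

We neither prove nor use the conjecture of [22].

**1.2 Organization of the paper.** Section 2 collects standard tools. Section 3 contains the model, the analysis and the algorithms. Section 4 proves the lower bounds.

## 2 Preliminaries

**2.1 Concentration bounds.** We use the following two standard inequalities.

LEMMA 2.1 (CHERNOFF). *Let $Y$ be the average of $m$ independent variables in $[0,1]$. For $0<\theta\le1$ and $f\ge \mathrm E Y$, we have $\Pr[|Y-\mathrm EY|>\theta f]\le 2\exp(-\theta^2mf/3)$.*

LEMMA 2.2 (AZUMA–HOEFFDING). *Suppose that, given the past, the $i$-th increment of a martingale lies in an interval of length $\ell_i$, and that always $\sum\ell_i^2\le V$. Then the sum of the increments exceeds $\tau$ with probability at most $\exp(-2\tau^2/V)$.*

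**2.2 Cuts and semidefinite programs.** The next fact is a form of Grothendieck's inequality. Its use for clustering sparse data is due to Guédon and Vershynin [12].

LEMMA 2.3. *Suppose that $|\sum_{i\in S,j\in S'}E_{ij}|\le\lambda$ for all sets $S,S'$. Then $|\langle E,Z\rangle|\le8\lambda$ for every positive semidefinite $Z$ with diagonal entries at most $1$.*

Products, quotients and inequalities between vectors are taken coordinatewise.

## 3 Learning the Hierarchy

**3.1 The model.** Fix a finite rooted tree of depth $h$, whose nodes are *topics*, and probability weights $w_v$ on its nodes. Degrees are unrestricted. We write $v\succeq u$ if $v$ lies in the subtree of $u$, and $v^-$ for the parent of $v$. A topic counts as its own ancestor. The *mass* of $u$ is $\mu_u=\sum_{v\succeq u}w_v$. The *share* of $v$ is $p_v=\mu_v/\mu_{v^-}$, taken to be zero if $\mu_v=0$.

The root carries a distribution $X_0=T_0$ on $n$ terms. At each step the adversary picks an existing topic $u$ whose children have not been created. For each child $v$ and term $x$ he chooses a law. Factors $W_v(x)$ are drawn independently from these laws, and
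$$X_v=X_uW_v,\qquad \mathcal E_v=X_v-X_u,\qquad T_v=X_v/\|X_v\|_1 .$$
If $X_v=0$, then $T_v$ is uniform. To avoid questions of measurability we take the laws to have finite support.

The adversary's choices may depend on all earlier factors. We call him *local* if the laws for the children of $u$ depend only on the vectors on the path from the root to $u$.

Fix constants $C\ge2$, $0<\beta\le1/2$, $0<\Delta\le1$ and $0<\gamma<1$, and a parameter $\sigma\ge1$. We require:

(i) $0\le W_v(x)\le C$ and $\mathrm E[W_v(x)]=1$.

(ii) Always $X_v(x)\le1/\sigma$.

(iii) $p_v\le1-\beta$, and the *entropy condition* holds:
$$\mathrm E[W_v(x)\ln W_v(x)]\le\gamma\ln(1/p_v).$$

The hierarchy is *separated* if $\|T_v-T_{v^-}\|_1\ge\Delta$ for all nonroot $v$ with $\mu_v\ge1/N$.

This is the process of [22] on a fixed tree and with bounded factors. Condition (ii) plays the role of the slope condition there, and separation that of the condition that changes be large. Condition (iii) is new.

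The corpus has $N$ independent documents. Document $d$ picks a topic $v_d$ according to $w$, independently of the mutations, and draws $t$ words from $T_{v_d}$. Its normalized count vector is $D_d$. Let $U_v=\{d:v_d\succeq v\}$ and $N_v=|U_v|$. Put
$$L=h+\ln(nN).$$
The algorithm knows the constants, $L$, and a fixed distribution $R_0$ with $T_0\le L^CR_0$. It knows nothing else about the tree or the laws.

**Remark:** Suppose, as in [22], that every mutation has expected norm at least $\Delta\|X_{v^-}\|_1$. By the inequalities of Pinsker and Jensen, $\mathrm E\sum_xX_v(x)\ln X_v(x)$ then grows by at least $\Delta^2/2$ per level. It starts at $-\ln n$ or above and is never positive. So $h\le2\ln n/\Delta^2$ and $L=O(\ln nN)$.

**3.2 Analysis: Overview.** Our main result is the following.

THEOREM 3.1 (LEARNING BELOW THE THRESHOLD). *There are a constant $c=c(C,\beta,\Delta,\gamma)$ and a polynomial time algorithm, with two modes, such that the following holds whenever $\sigma,t\ge L^c$ and $N\ge nL^c$. Fix any topic $v^*$, possibly of weight zero. With probability at least $1-1/N$, either the hierarchy is not separated or:*

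1. *The algorithm outputs exactly the sets $U_v$, $v\in\mathcal F$, arranged as a tree, where $\mathcal F$ is a set of topics closed under taking parents.*
2. *In mode (a), against any adversary, $\mathcal F$ contains every $v$ with $\mu_v\ge\beta$.*

   *In mode (b), against any local adversary whose factors are at least $1/C$, $\mathcal F$ contains every $v$ with $N\mu_v\ge nL^c$ whose path from the root has all shares at least $\beta$.*
3. *A fresh document of $t$ words from $T_{v^*}$ is assigned to the deepest ancestor of $v^*$ in $\mathcal F$.*

In particular, if all shares are at least $\beta$, mode (b) recovers the entire tree from $\tilde O(n/\min_v\mu_v)$ documents.

There are three difficulties. The adversary makes the terms dependent. Inner products of topics can be dominated by rare terms with huge frequencies. Finally, most pairs of documents have inner product zero.

Section 3.3 deals with the first two. In Section 3.4 we prove that *every* set of documents behaves as if it had been generated by polylogarithmically many ancestral topics. This removes the dependence on the number of topics, and it allows a semidefinite program to split a topic into its children (Section 3.5).

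We write *w.h.p.* for probability $1-e^{-\Omega(L^2)}$, which permits union bounds over $e^{O(L)}$ events. All auxiliary parameters lie between $L^{-O(1)}$ and $L^{O(1)}$, with exponents fixed before $c$. The letter $\theta$ denotes an accuracy of this kind, as small as needed. Since $n\ge\sigma\ge L^c$, a large $c$ also makes $L$ large. Statements that use separation are asserted on the event that it holds.

**3.3 Connecting entropy and concentration.** We first show that, for concentration, the adversary may be treated one term at a time.

LEMMA 3.2 (TERM BY TERM). *Condition on the process up to a stopping time. Let $K\ge1$, and let $\varphi_x\in[0,K/\sigma]$ be a function of the factors of term $x$ and their laws. Suppose that $\mathrm E\varphi_x\le e_x$ under every continuation obeying (i)–(iii), and that $\sum_xe_x\le K$. Then w.h.p. $\sum_x\varphi_x\le\sum_xe_x+\theta$. If instead always $\mathrm E\varphi_x\ge e_x$, then w.h.p. $\sum_x\varphi_x\ge\sum_xe_x-\theta$.*

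*Proof.* Let $\lambda=\theta\sigma/(2K^2)$ in the first case, and its negative in the second. Let $F_x(i)$ be the supremum of $\mathrm Ee^{\lambda\varphi_x}$ over all continuations after step $i$. Conditions (i)–(iii) constrain each term separately. So $F_x(i)$ depends only on which topics exist and on the history of $x$.

Given the past and the adversary's next choice, the variables $F_x(i+1)$ are independent, with means at most $F_x(i)$. Hence $\prod_xF_x(i)$ is a supermartingale, and it ends at $\exp(\lambda\sum\varphi_x)$. Since $e^{\lambda\varphi_x}\le1+(\lambda+\lambda^2K/\sigma)\varphi_x$, it starts at no more than $\exp(\lambda\sum e_x+\lambda^2K^2/\sigma)$. Markov's inequality bounds the failure probability by $\exp(-\theta^2\sigma/(4K^2))$. ■

For a set $\mathcal A$ of topics let $\bar X_{\mathcal A}=\sum_{v\in\mathcal A}w_vX_v/w(\mathcal A)$. Let $\bar D_{\mathcal A}$ be the average of the documents with $v_d\in\mathcal A$. For the subtree of $u$ we write $\bar X_u$ and $\bar D_u$.

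LEMMA 3.3 (SAMPLING). *The following hold w.h.p.*

*(a) $\|X_v\|_1=1\pm\theta$ for $v^*$ and for all $v$ with $\mu_v\ge1/N$ or $N_v\ge1$.*

*(b) $N_v\le\max(L^2,2N\mu_v)$ for all $v$, and $N_v=(1\pm\theta)N\mu_v$ whenever $N\mu_v\ge L^2/\theta^2$.*

*(c) For a fixed $\mathcal A$ with $Nw(\mathcal A)\ge nL^2/\theta^2$, we have $|\bar D_{\mathcal A}-\bar X_{\mathcal A}|\le\theta(\bar X_{\mathcal A}+1/n)$.*

*Proof.* Part (a) is Lemma 3.2 with $\varphi_x=X_v(x)$, applied to $O(N(h+1))$ topics.

For (b), put $j=\max(L^2,2N\mu_v)$. Then
$$\Pr[N_v>j]\le N\mu_v\Pr[\mathrm{Bin}(N-1,\mu_v)>j-1]\le N\mu_ve^{-\Omega(L^2)},$$
and $\sum_v\mu_v\le h+1$. The second claim is Lemma 2.1.

For (c), fix the vectors $X_v$ and the set of documents in $\mathcal A$, which w.h.p. has at least $Nw(\mathcal A)/2$ elements. Apply Lemma 2.1 to the variables $X_{v_d}(x)$, and then, given the $v_d$, to the variables $D_d(x)$. Part (a) accounts for normalization. ■

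The next lemma is the only place where the entropy condition is used. Its proof adapts the size-biasing method for cascades [14, 17] to two paths and an adversary. Fix $s\in(0,1]$ with $\gamma'=\gamma(1+s)C^s<1$, and put $H=3CL$.

LEMMA 3.4 (TWO PATHS). *Fix a term, omitted from the notation, and a topic $u$ with $\mu_u>0$. Either let $a=u$ and condition on a moment when $u$ exists and its children do not, or let $a$ be a child of $u$ and condition on the moment just after its creation. Let $v,v'\succeq a$.*

*(a) If $\mu_v>0$, then $\mathrm EX_v^{1+s}\le X_a^{1+s}(\mu_a/\mu_v)^{\gamma's}$.*

*(b) For $\lambda>0$, $\mathrm E[X_vX_{v'}\mathbf 1(\bar X_u\le\lambda X_u)]\ge X_a^2(1-2H\lambda^{-s})$.*

*(c) If $a$ is the lowest common ancestor of $v$ and $v'$, then $\mathrm E[X_vX_{v'}]=X_a^2$.*

*(d) If $a=u$, then $\mathrm E\bar X_u^{1+s}\le HX_u^{1+s}$.*

*Proof.* Assume $X_a>0$, as otherwise the claims are trivial. On $[0,C]$,
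$$W^{1+s}-1-(1+s)(W-1)\le s(1+s)C^s(W\ln W-W+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives compare in the same direction. Thus every factor satisfies, given the past,
$$\mathrm EW_z^{1+s}\le1+s\gamma'\ln(1/p_z)\le p_z^{-\gamma's}.\tag{1}$$
Multiplying along a path gives (a). Part (c) holds because a product of distinct factors has mean one.

Let $F$ be the union of the paths from $a$ to $v$ and to $v'$. Let $Q$ be the probability measure with density $\prod_{z\in F\setminus\{a\}}W_z$. Under $Q$ the factors in this product are size-biased, and all other factors keep their conditional laws.

For $z\in F$, let $Y_z$ be the sum of $w_{z'}X_{z'}$ over those $z'\succeq a$ whose deepest ancestor in $F$ is $z$. Given the process up to the creation of $z$, its $Q$-mean is at most $\mu_zX_z$. If $\mu_z=0$ then $Y_z=0$. Otherwise Jensen's inequality and (1) give
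$$\mathrm E_QY_z^s\le\mu_z^sX_a^s(\mu_a/\mu_z)^{\gamma's}\le(C\mu_uX_u)^s .$$
If $a\neq u$, the rest of the subtree of $u$ contributes one more sum, with $Q$-mean at most $C\mu_uX_u$. These sums number at most $2h+1$ and add up to $\mu_u\bar X_u$. Subadditivity of the $s$-th power yields
$$\mathrm E_Q\bar X_u^s\le HX_u^s.\tag{2}$$
Taking $a=u$, $v=v'$ and averaging over $v$ with weights $w_v/\mu_u$ gives (d).

For (b), let $G$ be the event $\bar X_u\le\lambda X_u$. By (2), $Q(G)\ge1-H\lambda^{-s}$. Let $z$ be the lowest common ancestor of $v$ and $v'$. Where $X_z>0$, the density of $Q$ is $X_vX_{v'}/(X_aX_z)$, and $\mathrm E_Q[1/X_z]\le1/X_a$. By Cauchy–Schwarz,
$$\mathrm E[X_vX_{v'}\mathbf 1_G]=X_a\mathrm E_Q[X_z\mathbf 1_G]\ge \frac{X_aQ(G)^2}{\mathrm E_Q[1/X_z]}\ge X_a^2Q(G)^2\ge X_a^2(2Q(G)-1).\quad■$$

Deep in the tree, $R_0$ no longer gives the scale of the term frequencies. In mode (b) we read that scale from the documents just outside the current subtree.

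LEMMA 3.5 (RELATIVES GIVE THE SCALE). *Suppose the adversary is local and all factors are at least $1/C$. Let $\mu_u>0$, let $a$ be a child of $u$, and let $\mathcal A$ be the subtree of $u$ without the subtree of $a$. Then w.h.p. $\bar X_{\mathcal A}\ge L^{-O(1)}X_u$, with an exponent that does not depend on $u$.*

*Proof.* Fix a term with $X_u>0$. Put $\pi=2^{-1-1/s}H^{-1/s}$ and $\rho=\pi/L^2$. Let $I$ be the set of $z\in\mathcal A$ with $\mu_z\ge\rho\mu_u$. Let $I'$ be the set of other topics in $\mathcal A$ that have positive mass and a parent in $I$.

Shares are at most $1-\beta$, so all these topics lie within $j=1+\beta^{-1}\ln(1/\rho)$ levels of $u$. Hence they satisfy $X_z\ge C^{-j}X_u$, and
$$w(\mathcal A)\bar X_{\mathcal A}\ge\tfrac12C^{-j}X_u\Big(\sum_{z\in I}w_z+\sum_{z\in I'}\mu_z\mathbf 1[\bar X_z\ge X_z/2]\Big).$$

Condition on the vectors of these topics and their ancestors. By locality the indicators are independent. Each has mean at least $\pi$, because Hölder's inequality and Lemma 3.4(d) give
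$$\tfrac12\le\mathrm E\big[(\bar X_z/X_z)\mathbf 1[\bar X_z\ge X_z/2]\big]\le H^{1/(1+s)}\Pr[\bar X_z\ge X_z/2]^{s/(1+s)}.$$
So the sum in parentheses has mean at least $\pi w(\mathcal A)\ge\pi\beta\mu_u$, and its random summands are at most $\rho\mu_u$. By Lemma 2.1 it is w.h.p. at least $\pi w(\mathcal A)/2$. Finally $C^j=L^{O(1)}$, and we take a union bound over terms. ■

**3.4 Splitting a topic: Analysis.** Call $u$ *large* if $N\mu_u\ge nL^{c-1}$. Fix a large $u$ and let $U=U_u$.

Given $\rho$, call $v\succeq u$ *coarse* if $\mu_v\ge\rho\mu_u$, and *fine* otherwise. There are at most $(h+1)/\rho$ coarse topics. Let $z(d)$ be the deepest coarse ancestor of $v_d$. For $S\subseteq U$ put
$$\nu_S=\frac{|S|}{N_u},\qquad m_S=\frac1{N_u}\sum_{d\in S}D_d,\qquad q_S=\frac1{N_u}\sum_{d\in S}X_{z(d)} .$$
Let $y=X_u+1/n$. Define $\operatorname{ex}(Z;r)=\sum_x(|Z(x)|-r(x))_+$. This functional is homogeneous and subadditive in the pair $(Z,r)$.

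LEMMA 3.6 (FINE TOPICS AVERAGE OUT). *For every $\zeta=L^{-O(1)}$ there is $\rho=L^{-O(1)}$ such that w.h.p., simultaneously for all $S\subseteq U$,*
$$\operatorname{ex}(m_S-q_S;\zeta y)\le\zeta\nu_S .$$

*Proof.* Put $\theta=\zeta/(12CL)$. Choose $\rho\le\beta$ with $(4C/\theta^2)^s\rho^{(1-\gamma')s}\le\theta$. Condition on the topics $v_d$, assuming Lemma 3.3(b). We have
$$N_u(m_S-q_S)=\sum_{v\text{ fine}}|S\cap U_v|\,\mathcal E_v+\sum_{d\in S}(D_d-T_{v_d})+\sum_{d\in S}(T_{v_d}-X_{v_d}).\tag{3}$$

We use a deterministic inequality, in the spirit of [21]. The function $\sqrt{r^2+z^2}-r$ of $z$ dominates $(|z|-r)_+$, is 1-Lipschitz, and has second derivative at most $1/r$. Expanding it along partial sums gives, for any vectors $\xi_j$,
$$\operatorname{ex}\Big(\sum_j\xi_j;r\Big)\le\sum_j\langle g_j,\xi_j\rangle+\sum_{j,x}\min\Big(2|\xi_j(x)|,\frac{\xi_j(x)^2}{r(x)}\Big).\tag{4}$$
Here $g_j\in[-1,1]^n$ depends only on $r$ and $\xi_1,\dots,\xi_{j-1}$.

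*Heavy terms.* There are at most $Nh$ fine topics $v$ with $N_v\ge1$. Call $x$ *heavy at $v$* if $CX_{v^-}(x)N_v>\theta^2y(x)N_u$. If $N_v\le L^2$, no term is heavy, because $u$ is large and $y\ge1/n$.

Otherwise $N_v/N_u\le4\mu_v/\mu_u$. A heavy term then has $X_{v^-}(x)>\lambda X_u(x)$, where $\lambda=\theta^2\mu_u/(4C\mu_v)$. By Lemma 3.4(a),
$$\mathrm E[X_{v^-}(x)\mathbf 1(x\text{ heavy})]\le X_u(x)\lambda^{-s}(\mu_u/\mu_v)^{\gamma's}\le\theta X_u(x).$$
By Lemma 3.2, w.h.p. the heavy terms at each $v$ have total $X_{v^-}$-weight at most $3\theta$.

*The first sum.* Fix $i\ge0$ and a set $V$ of fine topics with $N_v\ge2^i$. Apply (4) to the vectors $\mathcal E_v$, $v\in V$, in order of creation, with $r=\theta yN_u/2^i$.

Always $|\mathcal E_v|\le CX_{v^-}$, and on terms that are not heavy this is at most $\theta r$. So each $v$ contributes at most $6C\theta+2C\theta$ to the last sum in (4).

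The sum $\sum_v\langle g_v,\mathcal E_v\rangle$ is a martingale when the factors are revealed one at a time. Its increment for $(v,x)$ lies in an interval of length $CX_{v^-}(x)$. Omit any $v$ with $\|X_{v^-}\|_1>2$; w.h.p. this omits nothing. By (ii), the squared lengths add up to at most $2C^2|V|/\sigma$. So the martingale exceeds $\theta|V|$ with probability at most $\exp(-\theta^2\sigma|V|/C^2)$.

There are at most $(Nh)^j$ sets $V$ of size $j$. Therefore w.h.p., for all $i$ and $V$,
$$\operatorname{ex}\Big(2^i\sum_{v\in V}\mathcal E_v;\ \theta N_uy\Big)\le9C\theta\,2^i|V|.\tag{5}$$
Given $S$, let $V_i$ be the set of fine $v$ for which bit $i$ of $|S\cap U_v|$ is one. At most $2L$ values of $i$ occur, and $\sum_i2^i|V_i|\le h|S|$. Adding (5) over $i$, the first sum in (3) has excess at most $9Ch\theta|S|$ over $2L\theta N_uy$.

*The other sums.* Apply (4) to the $t|S|$ words of $S$, with $r=\theta tN_uy\ge2/\theta$. Each $\xi_j$ is the indicator of a word minus its mean, so it contributes at most $\theta$ to the last sum. The martingale exceeds $\theta t|S|$ with probability at most $\exp(-\theta^2t|S|/2)$. There are at most $N^j$ sets $S$ of size $j$. So w.h.p., for all $S$, the second sum in (3) has excess at most $2\theta|S|$ over $\theta N_uy$.

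The third sum has norm at most $\theta|S|$ by Lemma 3.3(a). Adding the three bounds proves the lemma. ■

We next define the similarity of two documents. A *reference* for $u$ is a vector $R$ with
$$R\ge1/n,\qquad\|R\|_1=2,\qquad X_u\le BR,$$
where $B=L^{O(1)}$. It must be determined before the children of $u$ are created, and without using the words of $U$.

Put $\eta=\Delta^2/60$. Choose $M\ge4(B+L)$ so large that $4CBH(4B/M)^s\le\eta/2$. Define
$$\omega(x)=\frac{\mathbf 1[m_U(x)\le MR(x)]}{R(x)},\qquad A(d,d')=\langle\omega D_d,D_{d'}\rangle,\qquad\alpha_v=\sum_x\frac{X_v(x)^2}{R(x)} .$$
Thus we discard the terms that are far more frequent than the reference predicts.

LEMMA 3.7 (SCORES). *Either let $z$ be coarse and $Y=X_z$, or let $z$ be a child of $u$ with $N_z\ge\beta N_u/4$ and $Y=\bar D_z$. Let $D$ be a document of $U$, or the fresh document, with topic $v\succeq u$. Then $\omega Y\le K$ for some $K=K(\rho)=L^{O(1)}$, and w.h.p.:*

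- *$\langle\omega Y,D\rangle\ge\alpha_u+19\eta$ if $v$ and $z$ lie in the subtree of the same child of $u$;*
- *$|\langle\omega Y,D\rangle-\alpha_u|\le\eta$ otherwise.*

*Proof.* Let $G=\{x:\bar X_u(x)\le MX_u(x)/(4B)\}$. By Lemma 3.3(c), $m_U\le3MR/4$ on $G$. Hence
$$\mathbf 1_G/R\le\omega\le1/R.\tag{6}$$
Let $Y'$ be $X_z$ in the first case and $\bar X_z$ in the second. Then $|Y-Y'|\le\theta(Y'+R)$.

In the first case $z$ is at most $\beta^{-1}\ln(1/\rho)$ levels below $u$, so $Y/R\le B\rho^{-(\ln C)/\beta}$. In the second case $p_z\ge\beta/16$, so both $\omega Y$ and $\mathbf 1_GY'/R$ are at most $4M/\beta$. Let $K$ be the larger of these two bounds. Put $g^-=\mathbf 1_GY'/R$ and $g^+=\min(Y'/R,K)$. Both lie in $[0,K]$, and
$$(1-\theta)g^--\theta\le\omega Y\le(1+\theta)g^++\theta .$$

The vectors $g^\pm$ do not depend on the words of $D$. By Lemmas 2.2 and 3.3(a), w.h.p. $\langle g^\pm,D\rangle=\langle g^\pm,X_v\rangle\pm\eta/8$. We estimate $\langle g^\pm,X_v\rangle$ by Lemma 3.2, using that $Y'$ is a convex combination of vectors $X_{v'}$.

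Let $a$ be the child of $u$ above both $v$ and $z$ if there is one, and let $a=u$ otherwise. We have $\alpha_a\le2CB$. Lemma 3.4(b) and the choice of $M$ give
$$\langle g^-,X_v\rangle\ge\alpha_a-\eta/2-\theta.$$
If $a=u$, Lemma 3.4(c) also gives $\langle g^+,X_v\rangle\le\alpha_u+\theta$, and the second claim follows. If $a\ne u$, then
$$\alpha_a-\alpha_u=2\langle X_u/R,\mathcal E_a\rangle+\sum_x\frac{\mathcal E_a(x)^2}{R(x)}\ge-2\theta+\frac{\|\mathcal E_a\|_1^2}{2}\ge20\eta ,$$
by Lemma 3.2, Cauchy–Schwarz and separation. This proves the first claim. ■

Let $P(d,d')=\langle\omega X_{z(d)},D_{d'}\rangle$. Lemma 3.7 describes every entry of $P$. Since $\omega m_{S'}\le M$ and $\omega y\le M$, Lemma 3.6 gives, for all $S,S'\subseteq U$,
$$\frac1{N_u^2}\Big|\sum_{S\times S'}(A-P)\Big|=|\langle\omega m_{S'},m_S-q_S\rangle|\le M\zeta(\nu_S+\nu_{S'}).\tag{7}$$

**3.5 Algorithms.** We use (7) at two accuracies. First take $\zeta_1=\eta\beta/(8M)$, with its corresponding $\rho_1$, $K_1$ and $P_1$. Then put
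$$\varepsilon=\frac{\eta\beta}{8(K_1+M)},\qquad\zeta_2=\frac{\eta\varepsilon^2}{100M},$$
and let $\rho_2$, $K_2$ and $P_2$ correspond to $\zeta_2$. Below, $J$ is the all-ones matrix. Step 4 follows the iterative correction idea of Alon and Kahale [1].

ALGORITHM 3.1 (SPLITTING A TOPIC).

*Input:* A set $U$ of documents and a reference $R$.
*Output:* Document sets of children.

1. Compute $\omega$ and $A$.
2. Let $Z_\tau$ maximize $\langle A-\tau J,Z\rangle$, to within $\eta\varepsilon^2|U|^2/2$, over positive semidefinite $Z$ with entries in $[0,1]$. Find the first $\tau_0\in\{0,\eta,2\eta,\dots\}\cap[0,M]$ for which the average entry of $Z_{\tau_0}$ is below $1-\beta/2$. Set $\tau=\tau_0+10\eta$.
3. Let $S_d=\{d':Z_\tau(d,d')\ge1/2\}$. Keep $S_d$ if $|S_d|\ge\beta|U|/2$ and at least $\beta|U|/2$ documents $d'$ satisfy $|S_d\triangle S_{d'}|\le2\varepsilon|U|$.
4. For each kept set $S$, repeat $\lceil\log_2N\rceil+1$ times:
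$$S\leftarrow\Big\{d\in U:\sum_{d'\in S}(A(d',d)-\tau)\ge0\Big\}.$$
Return the distinct resulting sets.

LEMMA 3.8. *Let $u$ be large and let $R$ be a reference for it. W.h.p. every set returned on input $U_u$ equals $U_a$ for a child $a$ with $N_a\ge\beta N_u/4$, and every child with $p_a\ge\beta$ is returned. Moreover $\alpha_u+8\eta\le\tau\le\alpha_u+13\eta$.*

*Proof. Step 2.* Suppose that every entry of $P_2-\tau J$ has absolute value at least $\eta$, and that the indicator $Z^*$ of its positive entries is feasible. By (7) and Lemma 2.3,
$$\eta\sum_{d,d'}|Z^*-Z_\tau|\le\langle P_2-\tau J,Z^*-Z_\tau\rangle\le(32M\zeta_2+\eta\varepsilon^2/2)N_u^2\le\eta\varepsilon^2N_u^2.\tag{8}$$
By Lemma 3.7, this applies in two ranges:

- For $\tau\le\alpha_u-2\eta$, we have $Z^*=J$.
- For $\alpha_u+2\eta\le\tau\le\alpha_u+18\eta$, the matrix $Z^*$ is the indicator of the blocks $U_a\times U_a$, over coarse children $a$. Its average entry is at most $1-3\beta/4$.

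Hence $\alpha_u-2\eta\le\tau_0\le\alpha_u+3\eta$. The final $\tau$ is as claimed and lies in the second range.

*Step 3.* Call $d$ *good* if $S_d$ differs from the support of row $d$ of $Z^*$ in at most $\varepsilon N_u$ places. By (8), at most $2\varepsilon N_u$ documents are not good.

A kept set is therefore within $2\varepsilon N_u$ of the set of some good document. As $\varepsilon\le\beta/12$, it is within $3\varepsilon N_u$ of a set $U_a$ with $N_a\ge\beta N_u/4$. Conversely, if $p_a\ge\beta$, then $U_a$ contains at least $\beta N_u/2$ good documents, and their sets are all kept.

*Step 4.* Let $E=S\triangle U_a$, with $\nu_E\le3\varepsilon$. By Lemma 3.7, for every $d\in U$ the sum $\sum_{d'\in U_a}(A(d',d)-\tau)$ has the correct sign and absolute value at least $6\eta N_a\ge\eta\beta N_u$. So a document $d$ can be misplaced by the update only if
$$\sum_{d'\in E}(A(d',d)+\tau)\ge\eta\beta N_u.$$
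In particular, no document is misplaced if $E$ is empty.

Suppose that more than $|E|/2$ documents are misplaced. Choose a set $E'$ of them with $|E|/2<|E'|\le|E|$. Sum over $E'$, and use (7) with $P_1\le K_1$ and $\tau\le M$:
$$\eta\beta\,\nu_{E'}\le(K_1+M)\nu_E\nu_{E'}+3M\zeta_1\nu_{E'}\le\tfrac34\eta\beta\,\nu_{E'} .$$
This is a contradiction. Each round thus halves the number of errors, and the last round leaves none. ■

ALGORITHM 3.2 (BUILDING THE HIERARCHY).

*Input:* Unlabeled documents, $R_0$, and a mode.
*Output:* A hierarchy and a classifier.

1. Start with the whole corpus and $R=R_0+1/n$.
2. If the current set $U$ has at least $\beta nL^c/2$ documents, run Algorithm 3.1 and recurse on each returned set $S$.

   2a. In mode (a), keep the same $R$, and stop at depth $\lceil\beta^{-1}\ln(1/\beta)\rceil$.

   2b. In mode (b), the reference for $S$ is the average document of $U\setminus S$, plus $1/n$.
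3. To classify a document $D$, start at the root. Move to a returned child $a$ with $\langle\omega\bar D_a,D\rangle\ge\tau$, using the $\omega$ and $\tau$ of the current node. Stop when there is no such child.

*Proof of Theorem 3.1.* For each large $u$, consider the vector $R$ that the algorithm would use if all earlier splits were correct. We check that it is a reference.

In mode (a), and at the root, $R$ is deterministic and the depth $j$ of $u$ is bounded by a constant. So $X_u\le C^jL^CR$.

In mode (b), Lemmas 3.5 and 3.3(c) give w.h.p. $X_u\le CX_{u^-}\le BR$, with one $B=L^{O(1)}$ for all $u$. By locality we may generate all topics other than the proper descendants of $u$, and all documents outside $U_u$, before the children of $u$. So $R$ is determined in time.

There are at most $N(h+1)$ large topics. Hence w.h.p. Lemmas 3.7 and 3.8 hold for all of those under consideration. By Lemma 3.3(b), any $U_u$ that passes the size test belongs to a large topic. Induction from the root proves claim 1.

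Now let $v$ be as in claim 2. Its ancestors pass the size test, and all shares on its path are at least $\beta$. In mode (a) its depth is within the limit, since shares are at most $1-\beta$. Lemma 3.8 then gives $v\in\mathcal F$.

Claim 3 follows from Lemma 3.7 and the bounds on $\tau$. The running time is polynomial, because each split solves polylogarithmically many semidefinite programs. ■

COROLLARY 3.9 (CORRUPTED WORDS). *In the setting of Theorem 3.1, let an $L^{-c}$ fraction of all words be replaced arbitrarily. W.h.p. every set kept by Steps 1–3 at the root is within $N/L$ documents of $U_a$ for some child $a$. Every child with $p_a\ge\beta$ is found in this sense.*

*Proof.* Mark corrupted quantities by primes. For all $S$ we have $\|m'_S-m_S\|_1\le\theta$. Define $P_2$ using the weights $\omega''=\max(\omega',\mathbf 1_G/R)$. Its entries still obey Lemma 3.7, since for $Y=X_z$ the proof used only (6).

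Where $\omega''\ne\omega'$ we have $m_U\le3MR/4$ and $m'_U>MR$. These terms therefore have total $m_U$-weight at most $3\theta$.

Starting from $\langle\omega'm'_{S'},m'_S\rangle$, replace $m'_S$ by $q_S$, then $m'_{S'}$ by $m_{S'}$, and then $\omega'$ by $\omega''$. The total error is at most $2M\zeta_2+M\theta+4K_2\theta\le3M\zeta_2$. So (8) holds with $48$ in place of $32$, and the analysis of Steps 2 and 3 is unchanged. Finally $3\varepsilon\le1/L$. ■

We can also learn the analogue of the pseudoinverse that [22] computes from known topics.

COROLLARY 3.10 (MIXED DOCUMENTS). *W.h.p., for each nonroot $v\in\mathcal F$, the linear program*
$$\|V\|_\infty\le3/\Delta,\qquad|\langle V,D_d\rangle-\mathbf 1[d\in U_v]|\le1/L\quad\text{for all }d$$
*is feasible. Every solution satisfies $|\langle V,T_z\rangle-\mathbf 1[z\succeq v]|\le2/L$ for all topics $z$ outside a set of weight $O(nL/N)$. For a fresh document $D$ from any mixture of the remaining topics, $\langle V,D\rangle$ is w.h.p. within $3/L$ of the mixture's weight on the subtree of $v$.*

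*Proof.* Let $g=\operatorname{sgn}(W_v-1)-e$, where $e$ is the mean of the sign vector under the chosen laws. We write $\approx$ for equality up to $\theta$ w.h.p. Each such step below follows from Lemma 3.2, after shifting the bounded coefficients to be nonnegative.

If $z\not\succeq v$, then $\mathrm E[g(x)X_z(x)]=0$ under every strategy, so $\langle g,X_z\rangle\approx0$. If $z\succeq v$, then
$$\langle g,X_z\rangle\approx\langle g,X_v\rangle=\langle g,X_{v^-}\rangle+\|\mathcal E_v\|_1-\langle e,\mathcal E_v\rangle\approx\|\mathcal E_v\|_1 .$$
Apply this to each $z=v_d$. By Lemma 2.2 and separation, $V=g/\|\mathcal E_v\|_1$ is feasible.

Slabs in $\mathbb R^{n+1}$ have VC dimension $O(n)$. By [6], with probability $1-\delta$, every slab that contains $N$ independent samples misses probability $O((n\ln N+\ln(1/\delta))/N)$. Apply this to the pairs (document, label), with $\delta=e^{-L^2}$.

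A topic whose error exceeds $2/L$ produces a pair outside the slab with probability at least $1/2$. This bounds the weight of such topics. The last claim follows from linearity and Lemma 2.2. ■

## 4 Lower Bounds

**4.1 The homogeneous model.** Take the complete $b$-ary tree of depth $h\ge2$, with equal weights on its $k=b^h$ leaves and uniform $T_0$. Let all factors be independent copies of one nonconstant variable $W$ satisfying (i). Let $n\ge\sigma C^h$, so that (ii) holds. Put $\kappa=\mathrm E[W\ln W]$.

If $\kappa<\ln b$, all results of Section 3 for mode (a) apply with $\beta=1/b$. Those for mode (b) apply as well if $W\ge1/C$. By Lemma 3.2, separation holds w.h.p. with $\Delta=\mathrm E|W-1|/2$.

This range includes laws beyond the second moment bound. For $b=2$, let $W=8$ with probability $1/29$, and $W=3/4$ otherwise. Then $\kappa<0.37<\ln2$, while $\mathrm EW^2=2.75$.

**4.2 Above the threshold.**

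THEOREM 4.1. *Suppose that $\kappa>\ln b$. There is $\lambda>0$, depending only on $b$ and the law of $W$, such that the following hold.*

*(a) Suppose we are given the tree, the corpus with all its labels, and a fresh document from one of two specified children of the root, chosen at random. No algorithm identifies the child with probability greater than*
$$\tfrac12+O\big(t(1+Nt/n)k^{-\lambda}+t^2/n+ke^{-\sigma/8}\big).$$

*(b) For any $N$ and $t$, one can change an expected $O(k^{-\lambda}+e^{-\sigma/8})$ fraction of the words so that the law of the corpus no longer depends on how the $b^2$ subtrees at depth two are grouped under the children of the root.*

Let $n$ and $N$ be polynomial in $k$, and let $t=\sigma=L^c$. Then the advantage in (a) tends to zero, and the fraction in (b) is $o(L^{-c})$. So above the threshold no algorithm achieves claim 3 of Theorem 3.1 for the children of the root, or the conclusion of Corollary 3.9.

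*Proof.* Let $Z_j$ be the average, over the leaves of a tree of depth $j$, of the product of the factors on the path. We use the fractional moment bound of [14]. The function $\ln(b^{1-r}\mathrm EW^r)$ vanishes at $r=1$ and has derivative $\kappa-\ln b>0$ there. So for some $r\in(0,1)$ and $\lambda>0$, subadditivity gives
$$\mathrm EZ_j^r\le(b^{1-r}\mathrm EW^r)^j=b^{-2\lambda j}.\tag{9}$$
Also, the Chernoff lower tail bound gives $\Pr[\|X_v\|_1<1/2]\le e^{-\sigma/8}$ for each $v$.

*(a)* Restrict to the event that all norms are at least $1/2$. Then a child of the root gives each term probability at most $2C/n$. Given the topics, term $x$ occurs in the corpus with probability at most $2Nt\bar X_0(x)$, and $n\bar X_0(x)$ has the law of $Z_h$. So a given word of the fresh document occurs in the corpus with probability at most
$$2C\,\mathrm E\min(1,2NtZ_h/n)\le2C(2Nt/n)^rk^{-2\lambda}.$$
Two fresh words coincide with probability $O(t^2/n)$.

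Outside these events, the fresh document is a tuple of distinct terms absent from the corpus. The model is invariant under permutations of the terms. So, given the labeled corpus, all such tuples are equally likely under either hypothesis. The corpus has the same law under both hypotheses, and the bound follows.

*(b)* Fix a term. For each topic $i$ at depth two, let $Y_i$ be the list of the values $X_\ell$ at the leaves $\ell\succeq i$. These lists have a common law $\Lambda$. In the *null model*, the lists $Y'_i$ are independent with law $\Lambda$. The null model does not involve the grouping.

Put $\xi=k^{-\lambda}$, and call a list *significant* if its average is at least $\xi/n$. Values at depth two are at most $C^2/n$, and the factors below different depth-two topics are independent. So in both models, given one list, any other is significant with probability at most
$$\pi=\Pr[C^2Z_{h-2}\ge\xi]=O(k^{-\lambda}),$$
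by (9). We may assume $b^2\pi<1$, as otherwise the claim is trivial.

Consider the event that list $i$ is the only significant one. In both models, the sub-probability law of that list on this event dominates $(1-b^2\pi)\Lambda$ restricted to significant lists. These events are disjoint for different $i$. We may therefore couple the two models so that $Y_i=Y'_i$ on each of these common parts.

Insignificant lists contribute at most $\xi/n$ to the expected average, which is $1/n$. Hence
$$\mathrm E\,\frac1k\sum_\ell\min(X_\ell,X'_\ell)\ge(1-b^2\pi)(1-\xi)/n .$$
Couple all terms independently in this way. The average over leaves of $\mathrm E\|X_\ell-X'_\ell\|_1$ is then at most $2(b^2\pi+\xi)$. When $\|X_\ell\|_1\ge1/2$, we have $\|T_\ell-T'_\ell\|_1\le4\|X_\ell-X'_\ell\|_1$. Give each document the same leaf in both models, couple each word optimally, and output the null corpus. ■

**Remark:** A bound on the entropy is needed even for uncorrupted recovery of the tree. Let $W=1/p$ with probability $p<b^{-2}$, and $W=0$ otherwise. Let $n=\lceil\sigma p^{-h}\rceil$. The expected number of terms that survive to the leaves of two different depth-two subtrees is $O(n(bp)^{2h})=O(\sigma(b^2p)^h)$, which tends to zero for polylogarithmic $\sigma$. By symmetry, each configuration of the leaves with no such term has the same probability under every grouping. So even the exact leaf topics do not reveal the grouping.

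## 5 Conclusions and Open Problems

The independence from the number of topics that Sandler proved for a known path also holds for unsupervised learning, as long as the mutation entropy stays below the logarithm of the branching. On regular trees this threshold is exact for classification and for robust recovery, for every bounded law.

Several questions remain. We do not treat the critical case $\kappa=\ln b$. For recovering only the top of the tree from uncorrupted data, our results place the worst-case threshold between $\ln b$ and $2\ln b$, and we do not know its value. The exponent $c$ is large, and the algorithm needs a rough estimate of the root topic. Finally, Corollary 3.10 handles new documents that mix topics, but each training document has a single topic. Learning the hierarchy from a corpus of mixed documents remains open.
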